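# Reversible Sum-of-Squares Polynomial Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-of-squares (SOS) flow generates its variables one at a time, each as an increasing polynomial of Gaussian noise. Such flows approximate any density in any ordering of the variables. We ask when one density is *exactly* an SOS flow in several orderings. We prove that all full conditionals of a density are of SOS type if and only if it is a coordinatewise increasing polynomial image of a density with normal conditionals. The degrees may be unbounded and the conditioners merely measurable. It follows that (a) the only flows valid in every ordering are the monotone Vale–Maurelli distributions, and (b) apart from explicit exceptional mechanisms, the density of an SOS flow determines its causal graph, with a positive likelihood margin at every degree. The same results hold when the polynomials map data to noise.

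## 1 Introduction

An autoregressive flow needs an ordering of the variables before it can be trained. For unrestricted triangular maps this choice is harmless, since every density has a Knothe–Rosenblatt representation in every ordering. For affine flows it matters so much that the ordering can be recovered from the density and read causally (Khemakhem et al., 2021).

The SOS flows of Jaini, Selby and Yu (2019) lie between these cases. They are universal, yet each is algebraic in its noise variable. Jaini et al. introduced them partly to improve on the multivariate construction of Vale and Maurelli (1983). In their Appendix A they also train SOS flows in the reverse of the generating order and compare the fits. This suggests a question that, to our knowledge, has not been asked: *which SOS flows are also SOS flows in another ordering?*

In two dimensions the answer is exactly the monotone Vale–Maurelli family. Outside that family, no degree and no conditioner can reverse a flow.

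In §2 we rephrase the question through conditional laws, and in §3 we discuss earlier work. In §4 we state the classification and its consequences, and in §5 we test its scope on examples. All proofs are in Appendix A. Our contributions are:

- We classify the densities whose full conditionals are all of SOS type, in every dimension and for both directions of the polynomial map.
- When the polynomial maps noise to data, we show that allowing arbitrary semialgebraic maps, such as splines, in the reverse conditional only adds a change of one coordinate.
- We determine the flows that are valid in every ordering.
- We identify the causal graph within a universal model class, outside an explicit family of mechanisms.

## 2 Orderings through conditional laws

Let $\gamma$ be the standard normal law. We use three classes of increasing bijections of $\mathbb R$:

- $\mathsf P$, the nonconstant increasing polynomials. These are the primitives of nonzero sums of squares (Jaini et al., 2019, Theorem 2).
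- $\mathsf P^{-1}$, their inverses.
- $\mathsf S$, all semialgebraic increasing bijections. This class contains $\mathsf P$, $\mathsf P^{-1}$ and the invertible rational splines.

A law with an almost everywhere (a.e.) positive density on $\mathbb R$ equals $T_\#\gamma$ for a unique increasing bijection $T$, its *transformer*. The law has *type* $\mathsf T$ if $T\in\mathsf T$. We say that $Y\mid X$ has type $\mathsf T$ if almost every conditional law does.

A random vector $X$ with a density on $\mathbb R^d$ is a *$\mathsf T$-flow in a given ordering* if each variable, conditionally on its predecessors, has type $\mathsf T$. For the ordering $1,\dots,d$ this means

$$X_j=T_j(Z_j;X_{<j}),\qquad T_j(\,\cdot\,;x_{<j})\in\mathsf T,$$

with independent $Z_j\sim\gamma$.

**Example 1 (Vale–Maurelli).** Let $U$ be a nondegenerate Gaussian vector and $X_j=P_j(U_j)$ with $P_j\in\mathsf P$. All conditionals of $U$ are normal, so $X$ is a $\mathsf P$-flow in every ordering.

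**Example 2 (Normal conditionals).** A vector $U$ with a density has *normal conditionals* if each coordinate is normal given all the others. By Fubini's theorem and Lagrange interpolation, this holds exactly when the density is $e^{-H}$ for a polynomial $H$ of degree at most two in each variable. The density proportional to $\exp(-u_1^2-u_2^2-u_1^2u_2^2)$ is a non-Gaussian instance.

**Remark 1.** The SOS flows of Jaini et al. with Gaussian source are the $\mathsf P$-flows. Letting the polynomials map data to noise, which avoids root finding in the likelihood, gives the $\mathsf P^{-1}$-flows. We treat both.

**Remark 2.** We assume no regularity of the conditioners, and the degree of $T_j$ may be an unbounded function of $x_{<j}$. Stacking blocks with a common ordering only raises the degree, so such deep flows are included. Stacks that permute variables between blocks are not triangular and are not covered.

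## 3 Connection to existing works

**Conditionally specified densities.** Normal conditionals were studied by Bhattacharyya (1943), Castillo and Galambos (1989), and Gelman and Meng (1991). Arnold and Strauss (1991) solved the corresponding problem for exponential families, where compatibility reduces to linear algebra on sufficient statistics; see the survey of Arnold et al. (2001). The SOS families of degree above one are not exponential families, so that reduction is unavailable. The last step in our proof of Theorem 2(b) is the characterization of Gaussians by bivariate conditionals due to Arnold et al. (1994).

**Identifiable causal mechanisms.** Hoyer et al. (2009) treated additive noise, Zhang and Hyvärinen (2009) post-nonlinear models, and Immer et al. (2023) location-scale models. Closest to us are Khemakhem et al. (2021), who identify the ordering of bivariate affine Gaussian flows, and Bodik and Chavez-Demoulin (2023), who treat exponential families and describe the reversible Gaussian case exactly. The Gaussian results of these two papers concern degree one in our setting.

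For general invertible mechanisms, Xi et al. (2025) derive a differential equation that reversible pairs must satisfy, and note that a general analysis may need new techniques. Our passage from two variables to a graph adapts an argument of Peters et al. (2014).

**Universality versus identifiability.** Khemakhem et al. (2021, §3.1) restrict attention to affine flows on the grounds that universal flows have no identifiable ordering. Their argument applies to classes that represent every density exactly. Our results show that it does not extend to universal approximators.

## 4 Reversible SOS flows

The main result concerns two conditionals and makes no assumption on the marginals.

**Theorem 1.** *Let $(X,Y)$ have a density, and let $(\mathsf T,\mathsf T')$ be one of*

$$(\mathsf P,\mathsf P),\qquad(\mathsf P,\mathsf P^{-1}),\qquad(\mathsf P,\mathsf S),\qquad(\mathsf P^{-1},\mathsf P^{-1}).$$

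*Then $Y\mid X$ has type $\mathsf T$ and $X\mid Y$ has type $\mathsf T'$ if and only if*

$$(X,Y)=(P(U),R(V)),$$

*where $P\in\mathsf T'$, $R\in\mathsf T$, and $(U,V)$ has normal conditionals.*

A conditioner is free to move every coefficient of its polynomial. Theorem 1 says that in a reversible model it can only shift and rescale the noise, and only by an explicit rule.

The proof first uses a transcendence theorem to split the equality of the two factorizations into separate identities for the exponents and the Jacobians. For $\mathsf P$, these lead to a polynomial equation that is incompatible with integrability unless the degree reduces to one. For $\mathsf P^{-1}$, we show that the complex critical points of the polynomial cannot move with the conditioning variable.

**Theorem 2.** *Let $X$ have a density on $\mathbb R^d$, $d\ge2$, and let $\mathsf T\in\{\mathsf P,\mathsf P^{-1}\}$.*

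*(a) Each $X_j$ has type $\mathsf T$ given all other coordinates if and only if $X_j=P_j(U_j)$ for all $j$, where $P_j\in\mathsf T$ and $U$ has normal conditionals.*

*(b) $X$ is a $\mathsf T$-flow in every ordering if and only if it has such a representation with $U$ Gaussian.*

Now let $X$ be a $\mathsf T$-flow in the ordering $1,\dots,d$. Its *graph* has an edge $i\to j$ when $i<j$ and $T_j(\,\cdot\,;x_{<j})$ is not a.e. independent of $x_i$. Call this edge *exceptional* if, for almost every value of the other predecessors of $j$, there are $P,R\in\mathsf T$ and polynomials $A,L$ of degree at most two such that

$$T_j\big(z;\,x_i=P(s)\big)=R\left(\frac{L(s)}{A(s)}+\frac{z}{\sqrt{A(s)}}\right)\quad\text{for a.e. }s.\tag{1}$$

This is easy to rule out. For example, if $T_j$ is cubic, (1) forces the height of its inflection point to be independent of $x_i$.

**Theorem 3.** *Let $\mathsf T\in\{\mathsf P,\mathsf P^{-1}\}$, and let $X$ be a $\mathsf T$-flow with density $q$ and no exceptional edge.*

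*(a) The orderings in which $X$ is a $\mathsf T$-flow are exactly the topological orderings of its graph. In particular, $q$ determines the graph.*

*(b) For every other ordering and every $n$, we have $\inf_p\mathsf{KL}(q\,\|\,p)>0$. Here $p$ ranges over all $\mathsf T$-flows in that ordering with polynomial degrees at most $n$ and arbitrary conditioners.*

Thus, for any degree cap at which the model is well specified, population maximum likelihood selects a correct ordering. Enlarging the conditioner networks cannot close the margin.

## 5 Examples

### 5.1 The ordering experiment

The first target in Appendix A of Jaini et al. is $X\sim\mathcal N(0,4)$, $Y=X^2/4+Z$. Suppose $X\mid Y$ had type $\mathsf S$. By Theorem 1 and Lemma 3 below, $(X,Y)=(P(U),R(V))$ with $(U,V)$ Gaussian. Since $X$ and $Y\mid X$ are normal, $P$ and $R$ would be affine. Then $(X,Y)$ would be Gaussian, which it is not.

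So no SOS flow or rational spline flow in the reverse ordering represents this target, at any depth. The same argument applies to their second, cubic target.

### 5.2 Rational transformers

Theorem 1 fails for $(\mathsf S,\mathsf S)$, even with rational transformers. Let $Z$ be standard normal in $\mathbb R^2$ and $s=|Z|^2$. Rotate $Z$ through the angle

$$\vartheta(s)=2\arctan\frac1{2(1+s)}$$

to obtain another standard normal vector $W$. Put

$$X=Z_1=W_1\cos\vartheta+W_2\sin\vartheta,\qquad Y=W_2=Z_1\sin\vartheta+Z_2\cos\vartheta.$$

The sine and cosine are rational in $s=|W|^2$. Both $\partial Y/\partial Z_2$ and $\partial X/\partial W_1$ equal

$$\cos\vartheta+2\vartheta'(s)Z_2W_1\ \ge\ \frac35-\frac{2s}{(1+s)^2}\ \ge\ \frac1{10}.$$

Hence $(X,Y)$ is a rational flow in both orderings. Its marginals are normal, but its transformers are not affine, so its copula is not Gaussian. By Lemma 3 it has no representation as in Theorem 1.

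### 5.3 Three variables

Let $X_1,X_2,Z$ be independent standard normals and $X_3=X_1X_2+Z$. This is an affine flow in the orderings $123$, $213$, $132$ and $231$. It has normal conditionals but is not Gaussian, so it is not a Vale–Maurelli vector. Therefore an ordering and its reverse do not suffice in Theorem 2(b), and the hypothesis on exceptional edges cannot be dropped from Theorem 3.

## 6 Conclusion

Compatible SOS conditionals are normal conditionals in polynomial coordinates. As a result, SOS flows are both universal and, outside the mechanisms (1), causally identifiable. Our results assume a Gaussian source, and we do not claim that the likelihood margin is uniform in the degree or the target. Quantifying that margin, and describing all admissible orderings when exceptional edges are present, remain open.

## A Proofs

We use two classical results.

**Ax's theorem** (Ax, 1971). *If holomorphic germs $w_1,\dots,w_N$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(w_1,\dots,w_N,e^{w_1},\dots,e^{w_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

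In particular, if $w$ and $e^w$ are both algebraic germs, then $w$ is constant. We call this fact $(\star)$. It applies to semialgebraic functions on any interval where they are analytic.

**Polynomial Lüroth theorem** (Schinzel, 2000, Ch. 1). *A field between $\mathbb R$ and $\mathbb R(z)$ that contains a nonconstant polynomial is generated over $\mathbb R$ by one polynomial.*

The "if" parts of Theorems 1 and 2 are immediate, since each class is closed under composition with increasing affine maps. We prove the converses. In A.1–A.3, subscripts $x,y,z$ on functions denote partial derivatives.

### A.1 Separating exponents from Jacobians

Let $Y\mid X$ have type $\mathsf P$ or $\mathsf P^{-1}$, and let $X\mid Y$ have type $\mathsf S$. Write $u(x,\cdot)$ and $v(\cdot,y)$ for the respective inverse transformers. The joint density satisfies

$$q=a(x)\,e^{-u^2/2}u_y=b(y)\,e^{-v^2/2}v_x\quad\text{a.e.},\tag{2}$$

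where $a,b$ are the marginal densities divided by $\sqrt{2\pi}$. Both are positive a.e.

Let $Q_\theta$ be the polynomial with coefficient vector $\theta$. In case $\mathsf P^{-1}$, put $u^\theta(y)=Q_\theta(y)$. In case $\mathsf P$, let $u^\theta(y)$ be the local solution of $Q_\theta(u)=y$ near a given simple root. Then $u(x,y)=u^{\theta(x)}(y)$ for a measurable coefficient vector $\theta(x)$.

**Lemma 1.** *For almost every $x_0$ there are real analytic algebraic germs $\theta(x)$, $\alpha(x)$ and $a_0(x)>0$ at $x_0$, a set $G\subseteq\mathbb R$ of full measure, and functions $\beta$ and $b_0>0$ on $G$, with the following properties. The vector $\theta(x_0)$ is the true coefficient vector at $x_0$. For each $y\in G$ we have $b(y)=b_0(y)e^{-\beta(y)}$ and, as germs at $x_0$,*

$$\tfrac12u^{\theta(x)}(y)^2+\alpha(x)=\tfrac12v(x,y)^2+\beta(y),\qquad a_0(x)\,u^{\theta(x)}_y(y)=b_0(y)\,v_x(x,y).\tag{3}$$

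*Proof.* Let $\Omega$ be the full-measure set of $(x,y)$ where (2) holds with positive finite factors, the conditionals have their stated types, and $u(x,\cdot)$ and $v(\cdot,y)$ are analytic at $y$ and $x$ respectively.

By the theorems of Fubini and Lusin, almost every $x_0$ has two properties. First, $(x_0,y)\in\Omega$ for a.e. $y$. Second, $x_0$ lies in a set $E$, of positive measure in each neighborhood of $x_0$, on which the degree is a constant $n$ and $(\theta,\log a)$ is continuous. Fix such an $x_0$ and put $Q=Q_{\theta(x_0)}$. Let $G$ consist of those $y$ for which $(x,y)\in\Omega$ both at $x=x_0$ and for a.e. $x$.

*Step 1: analyticity.* For $y\in G$ consider the function

$$(\theta,c)\longmapsto c-\tfrac12u^\theta(y)^2+\log u^\theta_y(y).$$

We claim that the differentials of these functions at $(\theta(x_0),\log a(x_0))$ have trivial common kernel. Denote variations by dots. A kernel vector satisfies $\dot c-u\dot u+\dot u_y/u_y=0$ on $G$.

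- In case $\mathsf P$, put $z=u(x_0,y)$. Then $\dot u=w(z):=-\dot Q(z)/Q'(z)$, and $w'-zw=-\dot c$. A rational solution has no poles, and no nonzero polynomial is a solution.
- In case $\mathsf P^{-1}$, the equation is $\dot cQ'+\dot Q'=Q\dot QQ'$. The left side has degree at most $n-1$. The right side has degree at least $2n-1$ unless $\dot Q=0$.

In both cases $\dot Q=0$ and $\dot c=0$, as claimed.

So $n+2$ of these functions form local analytic coordinates. By (2), their values at $(\theta(x),\log a(x))$ are given by analytic functions of $x$, at $x_0$ and at almost every nearby $x\in E$. Hence $(\theta,a)$ agrees at those points with an analytic germ, which we denote by the same letters. By the identity theorem, the second equality in (2) now holds as an identity of germs for every $y\in G$.

*Step 2: separation for infinitely many $y$.* For $y\in G$, the germs

$$w^y=\tfrac12(v^2-u^2),\qquad e^{w^y}=\frac{b\,v_x}{a\,u_y}$$

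are algebraic over $\mathbb C(x,\theta(x),a(x))$, a field of finite transcendence degree. By Ax's theorem, the $w^y$ span a finite-dimensional $\mathbb Q$-space modulo constants. That space is countable and $G$ is not. Thus there are a germ $\alpha$ and an infinite set $G'\subseteq G$ such that $w^y=\alpha(x)-\beta(y)$ for $y\in G'$. With $a_0=ae^\alpha$ and $b_0=be^\beta$, this gives (3) on $G'$.

*Step 3: algebraicity.* Regard the left sides of (3), for $y\in G'$, as algebraic functions of $(\theta,\alpha,a_0)$. A common kernel vector of their differentials satisfies

$$u\dot u+\dot\alpha=0,\qquad \dot a_0u_y+a_0\dot u_y=0.$$

These are rational equations, in $z$ or in $y$, with infinitely many solutions, so they hold identically. The second makes $\dot u$ affine in $u$. The first then gives $\dot u=0$, and the kernel vector vanishes.

Consequently $n+3$ of these functions form algebraic local coordinates. The right sides of (3) are algebraic in $x$, so the germs $\theta,\alpha,a_0$ are algebraic.

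Finally, for any $y\in G$, both $w^y-\alpha$ and $e^{w^y-\alpha}=bv_x/(a_0u_y)$ are algebraic. By $(\star)$, $w^y-\alpha$ is a constant $-\beta(y)$. This gives (3) on all of $G$. ∎

We call the points $x_0$ of Lemma 1 *good*.

### A.2 Proof of Theorem 1 for $\mathsf T=\mathsf P$

*Step 1: a polynomial identity.* Fix a good point $x_0$, with degree $n$. Put $Q(x,z)=Q_{\theta(x)}(z)$ and

$$H=\tfrac12z^2+\alpha(x),\qquad \delta=a_0^{-1}\,(Q_z\partial_x-Q_x\partial_z).$$

The derivation $\delta$ preserves polynomials in $z$ and raises their degree by at most $n-1$. Along the curve $Q(x,z)=y$, for $y\in G$, it acts as

$$\frac1{a_0u_y}\frac{d}{dx}=\frac1{b_0v_x}\frac d{dx}.$$

On that curve (3) therefore gives $\delta H=v/b_0$ and $\delta^2H=b_0^{-2}$.

Now set $x=x_0$ and $W=\delta H$. Define semialgebraic functions $B,C$ on $\mathbb R$ by

$$B\circ Q=\delta^2H,\qquad W^2+C\circ Q=(z^2+2\alpha)\,(B\circ Q).\tag{4}$$

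Then $W$, $B\circ Q$ and $C\circ Q$ are real polynomials in $z$, and $\deg(B\circ Q)\le2n$. On $G$ we have $B=b_0^{-2}$ and $C=2\beta B$. So for a.e. $y$,

$$b=B^{-1/2}e^{-C/(2B)},\qquad \sqrt{B(y)}\,v(x_0,y)=W(Q^{-1}(y)).\tag{5}$$

We may add a constant $\kappa$ to $\alpha$ and $\beta$ while multiplying $a_0$ and $b_0$ by $e^\kappa$. Suppose another semialgebraic pair $(B^*,C^*)$ represents $b$ as in (5). By $(\star)$, $C/B-C^*/B^*$ is constant on some interval. We can then choose $\kappa$ so that $(B,C)=(B^*,C^*)$ on that interval. We call this *matching*.

*Step 2: removing a common outer polynomial.* By the polynomial Lüroth theorem,

$$\mathbb R(Q,B\circ Q,C\circ Q)=\mathbb R(\rho)$$

for a polynomial $\rho$. Since $\rho$ maps $\mathbb C$ onto $\mathbb C$, every polynomial in this field is a polynomial in $\rho$. Write $Q=R\circ\rho$. Since $Q$ is injective on $\mathbb R$, so is $\rho$. After changing the sign of $\rho$ if necessary, $\rho,R\in\mathsf P$. Moreover, $B\circ R$ and $C\circ R$ are polynomials, and $R^{-1}(y)$ is a rational expression in $y,B(y),C(y)$ outside a finite set.

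Let $Q_1$ be the transformer at another good point. Matching its pair with $(B,C)$ shows that $B\circ Q_1$ and $C\circ Q_1$ agree with polynomials on an interval. Hence $R^{-1}\circ Q_1$ agrees on an interval with a rational function $\rho_1$. The identity $R\circ\rho_1=Q_1$ then holds everywhere and excludes poles of $\rho_1$. Thus $R^{-1}\circ Q_1\in\mathsf P$.

Replace $Y$ by $R^{-1}(Y)$. The hypotheses of the theorem still hold. The new marginal is represented as in (5) by the rational functions

$$B^*=\frac{B\circ R}{R'^2},\qquad C^*=\frac{C\circ R}{R'^2}.$$

Apply Step 1 at any good point of the new pair, and match with $(B^*,C^*)$. The polynomial $B\circ Q$ equals the rational function $B^*\circ Q$ on an interval, hence identically. So $B^*$ is a polynomial and $B=B^*$. The same holds for $C$. Therefore (4) and (5) hold at every good point with the *same polynomials* $B,C$, and $\deg B\le2$.

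*Step 3: the remaining degree is one.* We have $B>0$ a.e., and (4) shows that $C/B$ is locally bounded above. A real zero $y_0$ of $B$ would be double, giving $b(y)\ge c/|y-y_0|$ nearby. This contradicts integrability. So $B>0$ on $\mathbb R$ and $\deg B\in\{0,2\}$.

Since $B^{-1/2}\ge c/|y|$ for large $|y|$, integrability also forces the rational function $C/B$ to tend to $+\infty$ at both ends. So $C$ has a positive leading coefficient and $\deg C\ge\deg B+2$. The leading terms of $W^2$ and $C\circ Q$ in (4) cannot cancel, whence

$$\max(2\deg W,\ n\deg C)=2+n\deg B.$$

It follows that $n=1$ and $\deg W\le1+\frac12\deg B$. In particular, $Y\mid X$ is normal.

*Step 4: the other coordinate.* By (4) and (5), for a.e. $x$ there is a real polynomial $W^x$ of degree at most $1+\frac12\deg B$ such that

$$\sqrt{B(y)}\,v(x,y)=W^x(y)\ \text{ for a.e. }y,\qquad B\ \text{ divides }\ (W^x)^2+C.$$

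Interpolating at three values of $y$, chosen by Fubini's theorem, makes $x\mapsto W^x$ continuous on $\mathbb R$. The degree bound and the divisibility then hold for all $x$. For a.e. $y$, so does the equality.

If $B$ is constant, then $W^x-W^0$ is affine. It does not change sign, because $v$ increases in $x$, so it is constant.

If $B$ is quadratic, let $y_*$ be one of its nonreal roots. Then $W^x(y_*)^2=-C(y_*)$, so by continuity $W^x(y_*)$ does not depend on $x$. Hence $B$ divides $W^x-W^0$.

In both cases $W^x=W^0+\xi(x)B$ for a function $\xi$, that is,

$$v(x,y)=\sqrt{B(y)}\,\xi(x)+\frac{W^0(y)}{\sqrt{B(y)}}.$$

Fixing $y$ shows that $P=\xi^{-1}$ belongs to $\mathsf T'$. The formula also shows that $\xi(X)\mid Y$ is normal. ∎

### A.3 Proof of Theorem 1 for $\mathsf T=\mathsf T'=\mathsf P^{-1}$

We need a standard bound on a polynomial in terms of its critical values.

**Lemma 2.** *Let $f=\sum_jf_jx^j$ be a complex polynomial of degree $N\ge2$. Let $M$ be the largest modulus among $f(0)$ and the critical values of $f$. Then $|f_j/f_N|\le K_N(M/|f_N|)^{1-j/N}$ for $j<N$, and every critical point has modulus at most $K_N(M/|f_N|)^{1/N}$. The constant $K_N$ depends only on $N$.*

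*Proof.* Assume $f$ is monic. The quantity $M$ is continuous in $f$, and is multiplied by $r^N$ under $f\mapsto r^Nf(\cdot/r)$. If $M=0$, every root of $f'$ is a root of $f$. Counting multiplicities shows that $f$ has a single root, so $f=x^N$. Hence $M$ has a positive minimum on the compact set $\max_{j<N}|f_j|^{1/(N-j)}=1$, on which the critical points are bounded. Rescaling gives both claims. ∎

*Step 1: global polynomials.* Let $H$ and $J$ be the two left sides of (3) at a good point. They are polynomials in $y$ of degrees $2n$ and $n-1$. For each $y\in G$ they are polynomials in $x$. By interpolation, $H,J\in\mathbb R[x,y]$, and $q=Je^{-H}$ a.e.

Comparing with (2) for a.e. fixed $x$ and using $(\star)$, we obtain almost everywhere

$$H=\tfrac12u^2+\alpha(x)=\tfrac12v^2+\beta(y),\qquad J=a_0(x)u_y=b_0(y)v_x,\tag{6}$$

where $a=a_0e^{-\alpha}$ and $b=b_0e^{-\beta}$. The situation is now symmetric in $x$ and $y$. The degrees of $H$ and $J$ in $x$ are $2m$ and $m-1$ for some $m\ge1$.

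Put $W=H_x/J=v/b_0$. Then

$$B(y):=b_0^{-2}=W_x/J,\qquad \beta=H-\frac{W^2}{2B},\tag{7}$$

so $B$ and $\beta$ are rational functions.

Factor $J=J_1(x)J_2(y)J_0(x,y)$, where $J_0$ has no nonconstant factor in one variable. It suffices to prove that $J_0$ is constant. Indeed, we may then take $J_1,J_2\ge0$, with primitives $\xi,\eta\in\mathsf P$. By (6), $u$ is affine in $\eta(y)$ and $v$ is affine in $\xi(x)$. So $(\xi(X),\eta(Y))$ has normal conditionals.

Suppose instead that $J_0$ has degrees $\mu\ge1$ in $x$ and $\nu\ge1$ in $y$.

*Step 2: two possible shapes of $H$.* Since $W$ is polynomial in $x$, Gauss's lemma shows that $J_1J_0$ divides $H_x$. Thus $J_2W$ is a polynomial. By symmetry $J_0$ divides $H_y$. So $H$ takes only finitely many values on the complex curve $J_0=0$.

Recall that $H_x=JW$. For complex $y$ outside a finite set, every critical value of $H(\cdot,y)$ is therefore one of the following:

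$$\text{one of finitely many constants},\qquad H(x_i,y)\text{ with }J_1(x_i)=0,\qquad \beta(y).\tag{8}$$

For real $y$ we have $\beta(y)\le H(0,y)$. Integrability of $b=B^{-1/2}e^{-\beta}$ prevents the rational function $\beta$ from tending to $-\infty$. So all values in (8) are $O(y^{2n})$ as $y\to+\infty$.

Write $H=\sum_jh_j(y)x^j$ and $t=h_{2m}$. Lemma 2 gives

$$\deg h_j\le2n-\frac{j}{2m}\,(2n-\deg t).\tag{9}$$

If the leading coefficient of $H$ in $y$ is nonconstant, then $\deg h_j=2n$ for some $j\ge1$, and (9) gives $\deg t=2n$. Together with the symmetric statement, this leaves two cases. Either $H$ contains the monomial $x^{2m}y^{2n}$, or both leading coefficients of $H$ are constant.

*Step 3: $H$ contains $x^{2m}y^{2n}$.* Let $\lambda(y)$ be the leading coefficient of $J$ in $x$. By (6), $\lambda=mb_0\sqrt{2t}$. Hence $\lambda\ge0$ and $B=2m^2t/\lambda^2$. Let $\eta\in\mathsf P$ be a primitive of $\lambda$, so $\deg\eta\le n$.

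By the counterpart of (7), $(H_y/J)_y/J$ does not depend on $y$. Its coefficient of $x^2$ at $x=\infty$ is $(t'/\lambda)'/\lambda$, which is therefore constant. Thus $t=t_0(\eta)$ for a polynomial $t_0$ of degree at most two. Since $\deg t=2n$, we get $\deg t_0=2$ and $\deg\lambda=n-1$.

A double root of $t_0$ would equal $\eta(y_0)$ for a real $y_0$. As $\beta\le H(0,\cdot)$, this would give $b\ge c\,\eta'/|\eta-\eta(y_0)|$ near $y_0$, which is not integrable. So the roots of $t_0$ are simple, and $\operatorname{ord}t\le1+\operatorname{ord}\lambda$ at every complex point.

Let $\lambda_0$ be the leading coefficient of $J_0$ in $x$. Then $\lambda$ is a constant multiple of $J_2\lambda_0$, so $\deg\lambda_0=n-1-\deg J_2=\nu$. At a complex root $y_0$ of $\lambda_0$, put

$$k=\operatorname{ord}_{y_0}\lambda_0,\qquad l=\operatorname{ord}_{y_0}\lambda,\qquad 1\le k\le l.$$

By (7), $\beta=H-c\,(J_2W)^2\lambda_0^2/t$ for a constant $c$. Its pole order at $y_0$ is at most $\max(0,l+1-2k)\le l-1$. By (8), the quantity $M/|t|$ in Lemma 2, applied to $H(\cdot,y)$, is $O(|y-y_0|^{-2l})$.

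The roots of $J_0(\cdot,y)$ are critical points of $H(\cdot,y)$, so they are $O(|y-y_0|^{-l/m})$. Hence all coefficients of $J_0(\cdot,y)$ are $O(|y-y_0|^{k-\mu l/m})$. They do not all vanish at $y_0$, so $k\le\mu l/m$.

Summing over the roots of $\lambda_0$ gives $\nu\le\mu(n-1)/m$, and thus $\nu/n<\mu/m$. By symmetry $\mu/m<\nu/n$, a contradiction.

*Step 4: both leading coefficients are constant.* Give $x$ weight $n$ and $y$ weight $m$. By (9), $H$ has weighted degree $2mn$.

By (6), $u$ is the polynomial part of the expansion of $\sqrt{2H}$ at $y=\infty$. So $u\in\mathbb R[x,y]$ has weighted degree $mn$ and contains $y^n$. Likewise $v\in\mathbb R[x,y]$ has weighted degree $mn$ and contains $x^m$. Thus $\alpha$ and $\beta$ are polynomials.

The leading coefficients of $u_y$ in $y$ and of $v_x$ in $x$ are constant. So $a_0,b_0$ are polynomials, and we may take $J_1=a_0$ and $J_2=b_0$. Then

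$$u_y=b_0J_0,\qquad v_x=a_0J_0,\qquad H_x=a_0vJ_0,\qquad H_y=b_0uJ_0.\tag{10}$$

Let a bar denote the part of highest weight. Since $\bar u,\bar v,\bar H$ contain the pure powers $y^n$, $x^m$, $x^{2m}$ and $y^{2n}$, the identities (10) also hold with bars. In addition,

$$2\bar H=\bar u^2+c_1x^{2m}=\bar v^2+c_2y^{2n}$$

for constants $c_1,c_2$, possibly zero.

By (10), $\bar J_0$ contains both $x^\mu$ and $y^\nu$. It therefore has weight $m\nu$ and vanishes at a complex point $p=(1,y_*)$ with $y_*\ne0$. Let $\mathcal E=nx\partial_x+my\partial_y$. Euler's identity $\mathcal E\bar H=2mn\bar H$ gives $\bar H(p)=0$.

We claim that $\bar u(p)\ne0$. Otherwise $c_1=0$ and $(\bar u-\bar v)(\bar u+\bar v)=c_2y^{2n}$. If $c_2\ne0$, both factors are monomials in $y$, which is impossible because $\bar v$ contains $x^m$. So $\bar u=\pm\bar v$, and $\bar u$ divides the highest-weight part of

$$(u-v)(u+v)=2\beta(y)-2\alpha(x).$$

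This polynomial is nonconstant, because $a_0e^{-\alpha}$ is integrable. At $x=1$ its highest-weight part is a nonzero polynomial $cy^i-c'$, which has no multiple nonzero root. But $\bar u(p)=\bar u_y(p)=0$, a contradiction. This proves the claim, and symmetrically $\bar v(p)\ne0$.

The one-form

$$\omega=\frac{\bar a_0}{\bar u}\,dx+\frac{\bar b_0}{\bar v}\,dy=\frac{d\bar H}{\bar u\,\bar v\,\bar J_0}$$

is therefore holomorphic near $p$. It is homogeneous of weight $-m\nu$. By (10),

$$d\omega=\bar a_0\bar b_0\bar J_0\,(\bar u^{-2}-\bar v^{-2})\,dx\wedge dy,$$

which vanishes at $p$. Put $g=\omega(\mathcal E)$. Cartan's formula reads $-m\nu\,\omega=dg+\iota_{\mathcal E}d\omega$. Since $\bar b_0$ is a monomial, it yields

$$g_y(p)=-m\nu\,\frac{\bar b_0(y_*)}{\bar v(p)}\ne0.$$

On the other hand, Euler's identity gives $2mn\bar H=\bar u\bar v\bar J_0\,g$, so

$$\frac{\bar H_y}{\bar H}=\frac{2mn\,\bar b_0}{\bar v\,g}.$$

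Restrict to $x=1$. The left side has a pole at $y_*$ whose residue is a positive integer, the multiplicity of that zero of $\bar H(1,\cdot)$. So $g(p)=0$, and the right side has residue $-2n/\nu<0$. This contradiction completes the proof of Theorem 1. ∎

### A.4 Proofs of Theorems 2 and 3

**Lemma 3.** *If $(U,V)$ has normal conditionals and the law of $U$ has type $\mathsf S$, then $(U,V)$ is Gaussian.*

*Proof.* Write the density as $e^{-H(s,t)}$, as in Example 2, and let $A(s)=\partial_t^2H$. Then $A>0$ a.e., so $\deg A\in\{0,2\}$. The density of $U$ is $A^{-1/2}$ times the exponential of a rational function. It is also proportional to $e^{-\psi^2/2}\psi'$ with $\psi$ semialgebraic. By $(\star)$, $\psi'=cA^{-1/2}$ on an interval.

If $A$ were quadratic, $\psi$ would be a logarithm or an inverse hyperbolic sine there, up to affine changes. Neither is algebraic, so $A$ is constant. Then $\partial_s^2H$ is affine in $t$ and positive a.e., hence constant. Thus $H$ has total degree two. ∎

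*Proof of Theorem 2.* (a) Every full conditional has an a.e. positive density. So, up to null sets, $\{q>0\}$ is invariant in each coordinate direction, and $q>0$ a.e.

Let $u_j(\cdot\,;x_{-j})$ be the inverse transformer of the $j$-th full conditional, and put

$$\hat u_j=\frac{u_j-u_j(0)}{u_j(1)-u_j(0)}.$$

For $i\ne j$, apply Theorem 1 to $(X_i,X_j)$ conditionally on the remaining variables. It shows that varying $x_i$ changes $u_j$ only by composition on the left with an increasing affine map. So $\hat u_j$ is a.e. independent of $x_i$. As this holds for every $i\ne j$, $\hat u_j$ is a.e. a fixed function $P_j^{-1}$, with $P_j\in\mathsf T$. Then $U_j=P_j^{-1}(X_j)$ is normal given the other coordinates.

(b) Each variable is last in some ordering, so (a) applies. Write the density of $U$ as $e^{-H}$, with $H$ polynomial.

Take an ordering ending in $i,j$. Given the other variables, $(U_i,U_j)$ has normal conditionals and $U_i$ has type $\mathsf S$. By Lemma 3, $H$ has total degree two in the $i$-th and $j$-th variables, and the corresponding block of its Hessian is a.e. positive definite.

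This holds for all pairs, so each $\partial_i^2H$ is constant. Each $\partial_i\partial_jH$ is then a bounded polynomial, hence constant. Thus $U$ is Gaussian. ∎

*Proof of Theorem 3.* (a) The density is the product of the conditionals of each variable given its parents. Hence $X$ is a $\mathsf T$-flow in every topological ordering, with the same transformers and the same graph.

Conversely, suppose $X$ is a $\mathsf T$-flow in an ordering whose last variable is $X_i$. Assume that $i$ has children, and let $j$ be the largest. The factors of the original factorization with index above $j$ do not involve $x_i$. So the law of $X_i$ given all other variables, which has type $\mathsf T$, equals its law given $(X_k)_{k\le j,\,k\ne i}$.

Conditionally on $(X_k)_{k<j,\,k\ne i}$, both conditionals of $(X_i,X_j)$ therefore have type $\mathsf T$. Theorem 1 and Example 2 give (1), so $i\to j$ is exceptional, a contradiction. Thus $i$ has no children. Deleting $X_i$ leaves the other transformers unchanged, and induction on $d$ shows that the ordering is topological.

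(b) In any other ordering, part (a) gives a variable whose conditional law $\pi$, given its predecessors, fails to have type $\mathsf T$ with positive probability. Almost surely $\pi$ has an a.e. positive density. Let $\varepsilon_n(\pi)$ be its Kolmogorov distance from the laws of type $\mathsf T$ with degree at most $n$.

If $\varepsilon_n(\pi)=0$, a sequence of such laws has distribution functions and quantile functions converging pointwise to those of $\pi$. Their transformers and inverse transformers then converge pointwise. A pointwise limit of polynomials of degree at most $n$ is such a polynomial, so $\pi$ has type $\mathsf T$.

Hence $\varepsilon_n(\pi)>0$ with positive probability. For every competing flow $p$, the chain rule and Pinsker's inequality give

$$\mathsf{KL}(q\,\|\,p)\ \ge\ 2\,\mathbb E\big[\varepsilon_n(\pi)^2\big]\ >\ 0,$$

and this bound does not depend on $p$. ∎
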